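\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vp}{\mathrm{vp}}
\newcommand{\pk}{\operatorname{pk}}
\newcommand{\Zr}{\operatorname{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\title{A rule of signs for the optimal sub-Gaussian variance proxy\\ of truncated random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
The optimal sub-Gaussian variance proxy of a bounded random variable is either its variance or a solution of a system of two equations. Barreto, Marchal and Arbel solved this system for Gaussian and exponential variables truncated to an interval. We ask how many solutions it can have for other densities and other truncation sets, and show that a sharp bound can be read from the density $f$. If $m$ is the number of peaks of $(\ln f)''$ plus the number of gaps in the support, then the third derivative of the cumulant generating function has at most $2m-1$ real zeros, and the system has at most $2m-1$ solutions. For a law with $N$ arbitrary atoms the bound is $2N-3$, and it is attained. The proof rests on the fact that the third logarithmic derivative of a positive solution of the heat equation satisfies a linear parabolic equation. When $m=1$, strict sub-Gaussianity is equivalent to zero skewness. This case contains all interval truncations of the gamma, Weibull and log-normal laws. We classify it completely, without any assumption of symmetry or smoothness.

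\section{Introduction}

Sub-Gaussian bounds on the moment generating function \citep{BK80} are the starting point of many concentration inequalities \citep{BLM13}. The best constant in such a bound is needed in inference for graphical models \citep{KS98} and in the missing mass problem \citep{BK13}. The laws for which this constant equals the variance play a special role in large deviations of random matrices \citep{GH20} and in the central limit theorem for R\'enyi divergences \citep{BCG23}.

\begin{definition}
The \textbf{optimal variance proxy} $\|X\|_{\vp}^2$ of an integrable real random variable $X$ is the smallest $s^2\in[0,+\infty]$ such that $\E[e^{\theta(X-\E[X])}]\leq e^{s^2\theta^2/2}$ for all $\theta\neq0$. The variable is \emph{sub-Gaussian} if this number is finite, and \emph{strictly} sub-Gaussian if in addition it equals $\Var[X]$.
\end{definition}

All random variables below are non-constant. Suppose that $K(\theta)\coloneqq\ln\E[e^{\theta X}]$ is finite on $\R$, and let $\kappa_j\coloneqq K^{(j)}(0)$ be the cumulants. Then $\|X\|_{\vp}^2=\sup q$, where
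\begin{equation}\label{eq:q}
q(\theta)\coloneqq\frac{2\,(K(\theta)-\theta\,\E[X])}{\theta^2}=2\int_0^1(1-r)K''(r\theta)\,dr,\qquad q(0)=\Var[X],\qquad q'(0)=\frac{\kappa_3}{3}.
\end{equation}
The nonzero critical points of $q$, together with the values $s^2=q(\theta)$, are the solutions of the \emph{tangency system}
\begin{equation}\label{eq:system}
K(\theta)-\theta\,\E[X]=\frac{s^2\theta^2}{2},\qquad K'(\theta)-\E[X]=s^2\theta,\qquad\theta\neq0.
\end{equation}
For bounded $X$, the optimal variance proxy is the largest of these values and the variance. To be sure of having found it, one needs to know how many solutions there can be.
\medskip

\noindent\textbf{Truncated random variables.}
\citet{BMA24} obtained closed formulas for Gaussian and exponential variables truncated to an interval. Most of their work consists in counting zeros. In particular, their key Gaussian lemma states that $K'''$ changes sign exactly once, and it is proved by a long explicit calculation. Separate calculations handle the beta law \citep{MA17}, the Bernoulli and uniform laws \citep{AMN20}, and three equally spaced atoms \citep{AMA25}. The last paper also proposes a general algorithm, whose efficiency depends on the number of solutions of \eqref{eq:system}, and describes general laws with $N$ atoms as essentially intractable.

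These results suggest a question that does not seem to have been considered. If we change the density, or truncate to several intervals, \emph{how many zeros can $K'''$ have, how many solutions can \eqref{eq:system} have, and can these numbers be bounded by looking at the density alone?}
\medskip

\noindent\textbf{Contributions.}
We answer with an analogue of Descartes' rule of signs. Count one for each peak of $(\ln f)''$ and one for each gap in the support, and call the total $m$. Both numbers are then at most $2m-1$, which is optimal for every $m$ (Theorem~\ref{thm:rule}). For each individual law, $m$ is exactly the largest number of peaks that $K''$ can acquire when the law is multiplied by a Gaussian weight (Theorem~\ref{thm:heat}). When $m=1$, the tangency system has at most one solution and strict sub-Gaussianity reduces to the single condition $\kappa_3=0$ (Theorem~\ref{thm:one}). We determine all probability laws for which this criterion is valid under every Gaussian weight (Theorem~\ref{thm:class}). Among the resulting strictly sub-Gaussian laws are asymmetric Weibull and Kumaraswamy laws; the latter correct a statement of \citet{AMN20}. By comparison, the criteria of \citet{BCG23} based on zeros of the characteristic function only produce symmetric laws.

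The closest earlier results come from the Griffiths--Hurst--Sherman (GHS) inequality. \citet{EMN76} proved that $K'''\leq0$ on $[0,+\infty)$ for even densities $e^{-V}$ with $V'$ convex on $[0,+\infty)$. \citet{EN78} characterized the even measures satisfying the GHS inequality and related them to parabolic equations. Their results are the symmetric part of our case $m=1$, and after recentering they give the Gaussian lemma of \citet{BMA24} in non-strict form.

Our main tool is the principle of \citet{Sturm} that a linear parabolic equation creates no sign changes; see \citet{Matano82} and \citet{Angenent88}, and \citet{Angenent99} for its application to higher order invariants of curves. That Gaussian smoothing creates no new modes of the density itself is a classical consequence of total positivity \citep{Karlin68,Silverman81}. We know of no earlier count for the third logarithmic derivative beyond the symmetric case above.
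\medskip

\noindent\textbf{Outline.}
Section~\ref{sec:rule} states and proves the rule of signs. Section~\ref{sec:one} treats the case $m=1$, and Section~\ref{sec:future} lists some open questions. Appendix~\ref{app:rule} contains the analytic lemmas used in Section~\ref{sec:rule}, and Appendix~\ref{app:one} completes the classification.

\section{Random variables truncated to several intervals}\label{sec:rule}

This section bounds the number of solutions of \eqref{eq:system}. We first need a way of counting peaks that allows flat stretches, and peaks located at the ends of the domain.

\begin{definition}
Let $v$ be a real function on an interval. A \emph{zigzag} of $v$ is a sequence $x_0<\dots<x_{2d}$, $d\geq0$, such that $v(x_{2i-1})<\min\{v(x_{2i-2}),v(x_{2i})\}$ for $1\leq i\leq d$. The points of even index are \emph{high} and the others are \emph{low}. The \emph{number of peaks} $\pk(v)$ is the supremum of the number of high points over all zigzags.
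\end{definition}

A continuous function has one peak exactly when it is unimodal, monotone and constant functions included. We shall use two properties.
\begin{itemize}
\item[(P1)] If $v_n\to v$ pointwise, then $\pk(v)\leq\liminf\pk(v_n)$.
\item[(P2)] If $v$ is $C^1$, then $\pk(v)\geq d+1$ if and only if $v'$ has the signs $-,+,\dots,-,+$ at some points $y_1<\dots<y_{2d}$. In particular, $v'$ changes sign at most $2\pk(v)-1$ times.
\end{itemize}
The first holds because a zigzag is defined by finitely many strict inequalities. In the second, one direction is the mean value theorem. For the other, take $x_0=y_1$, $x_{2d}=y_{2d}$, a minimizer $x_{2i-1}$ of $v$ on $[y_{2i-1},y_{2i}]$ and a maximizer $x_{2i}$ on $[y_{2i},y_{2i+1}]$.

\begin{definition}\label{def:index}
A random variable $X$ is \emph{piecewise smooth} if its law is a sum of $k$ nonzero measures with pairwise disjoint closed supports, each of which is an atom or has a positive $C^2$ density $f_j$ on an open interval $I_j$. Its \emph{index} is
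\[
m(X)\coloneqq k-1+\sum_j\pk\big((\ln f_j)''\big),
\]
where the sum runs over the pieces that are not atoms.
\end{definition}

The intervals may be unbounded, and nothing is assumed about $f_j$ at their ends. A Gaussian or exponential variable truncated to $k$ disjoint compact intervals has index $2k-1$, and a variable with $N$ atoms has index $N-1$. Let $\Zr(h)$ denote the number of real zeros of an analytic function $h$, counted with multiplicity. Our main result is the following.

\begin{theorem}\label{thm:rule}
Let $X$ be a non-Gaussian piecewise smooth random variable of finite index $m$, with $K$ finite on $\R$. Then
\begin{equation}\label{eq:rule}
\Zr(q')\leq\Zr(K''')\leq2m-1.
\end{equation}
In particular, the tangency system has at most $2m-1$ solutions, and $q$ has at most $m$ local maxima. For every $m\geq1$, there is a variable with $m+1$ atoms whose tangency system has exactly $2m-1$ solutions.
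\end{theorem}

To prove it, we connect $K$ to the density through the Gaussian weights familiar from stochastic localization \citep{Eldan13}. Let $\mu$ be the law of $X$. For $t>0$ and $\theta\in\R$, let $X_{t,\theta}$ have law proportional to $e^{\theta x-tx^2/2}\mu(dx)$, and put
\[
K_t(\theta)\coloneqq\ln\E\big[e^{\theta X-tX^2/2}\big].
\]
Thus $K_t'(\theta)$, $K_t''(\theta)$ and $K_t'''(\theta)$ are the first three cumulants of $X_{t,\theta}$. We write $K_0=K$ when $K$ is finite. Let $\phi_\tau$ be the density of $\mathcal N(0,\tau)$, and let $\ell_\tau\coloneqq\ln(\mu*\phi_\tau)$. Expanding the square in $\phi_\tau$ gives
\begin{equation}\label{eq:link}
\tau\ell_\tau'(x)=K_t'(tx)-x,\qquad\ell_\tau''(x)=t^2K_t''(tx)-t,\qquad t=1/\tau.
\end{equation}
Hence $\pk(K_t'')=\pk(\ell_{1/t}'')$, and the following statement can be proved with the heat equation.

\begin{theorem}\label{thm:heat}
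For every random variable $X$, the map $t\mapsto\pk(K_t'')$ is nondecreasing on $(0,+\infty)$. If $X$ is piecewise smooth of finite index $m$, then $\pk(K_t'')\leq m$ for all $t>0$, with equality for all large $t$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
Let $\mathcal C_m$ be the set of nonzero finite measures $\nu$ such that $(\ln(\nu*\phi_\tau))''$ has at most $m$ peaks for every $\tau>0$. The derivatives of $\phi_\tau$ are bounded and continuous, so by (P1) a nonzero weak limit of elements of $\mathcal C_m$ belongs to $\mathcal C_m$. The central step concerns smooth densities with Gaussian tails.

\begin{lemma}\label{lem:sturm}
Let $g\in C^\infty(\R)$ satisfy $g''=-M$ outside a compact set, where $M>0$. If $\pk(g'')\leq m$, then $e^{g(x)}dx\in\mathcal C_m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sturm}]
Fix $T>0$. Since $e^g$ is a positive Schwartz function, $\ell(\tau,x)\coloneqq\ln(e^g*\phi_\tau)(x)$ is smooth on the strip $[0,T]\times\R$, with $\ell(0,\cdot)=g$. The heat equation reads $\partial_\tau\ell=\frac12\ell''+\frac12(\ell')^2$. Differentiating three times in $x$, we find that $w\coloneqq\ell'''$ satisfies
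\begin{equation}\label{eq:pde}
\partial_\tau w=\tfrac12w''+\ell'\,w'+3\ell''\,w.
\end{equation}
With $\ell'$ and $\ell''$ regarded as coefficients, this equation is linear in $w$ and has no source term. By Lemma~\ref{lem:decay}, $\ell''$ is bounded on the strip, and $w\to0$ as $|x|\to\infty$ uniformly in $\tau\in[0,T]$. Choose $\lambda>3\sup\ell''$ and put $W\coloneqq e^{-\lambda\tau}w$, so that
\[
\partial_\tau W=\tfrac12W''+\ell'\,W'+(3\ell''-\lambda)W.
\]

Let $U$ be a connected component of $\{W>0\}$ in the strip. As $W$ vanishes on the relative boundary of $U$ and at infinity, it attains its maximum over $U$. If this happened at a time $\tau>0$, we would have $\partial_\tau W\geq0$, $W'=0$ and $W''\leq0$ there, contradicting the equation. So $U$ meets the line $\tau=0$. The same holds for the components of $\{W<0\}$.

Now suppose that $w(T,\cdot)$ has the signs $-,+,\dots,-,+$ at points $x_1<\dots<x_{2d}$. Each $(T,x_i)$ is joined to some $(0,y_i)$ by a path in the strip on which $w$ keeps a strict sign. Consecutive paths carry opposite signs and are therefore disjoint. Two disjoint paths across a strip reach its two sides in the same order, so $y_1<\dots<y_{2d}$. By (P2), $d+1\leq\pk(g'')\leq m$. Applying (P2) again gives $\pk(\ell''(T,\cdot))\leq m$.
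\end{proof}

The next two lemmas deal with edges, gaps and atoms. They are proved in Appendix~\ref{app:rule}.

\begin{lemma}\label{lem:glue}
Let $\nu$ be a sum of $k$ nonzero measures with disjoint supports. Assume that each is an atom or has a density $e^{g_j}$ on a compact interval, where $g_j$ is $C^1$ and piecewise $C^2$ on that interval. If $m\geq1$ and $k-1+\sum_j\pk(g_j'')\leq m$, then $\nu\in\mathcal C_m$.
\end{lemma}

\begin{lemma}\label{lem:gap}
Let $\mu$ be any probability measure, and let $G$ be a bounded component of the complement of its support. There are points $x_\tau<y_\tau<z_\tau$ in a fixed compact subset of $G$ such that, as $\tau\to0$,
\[
\ell_\tau''(x_\tau)\to-\infty,\qquad\ell_\tau''(y_\tau)\to+\infty,\qquad\ell_\tau''(z_\tau)\to-\infty.
\]
\end{lemma}

\noindent\textbf{Upper bound.} Restrict each $f_j$ to a compact subinterval of $I_j$. This does not increase the number of peaks, so the resulting measure is in $\mathcal C_m$ by Lemma~\ref{lem:glue}. Letting the subintervals exhaust the $I_j$ gives $\mu\in\mathcal C_m$.
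\smallskip

\noindent\textbf{Monotonicity.} For any $\mu$, the density $\mu*\phi_\tau$ is positive and smooth on $\R$, so its index is $\pk(\ell_\tau'')$. If this number is finite, the upper bound gives $\pk(\ell''_{\tau+\tau'})\leq\pk(\ell_\tau'')$ for all $\tau'>0$. If it is infinite, there is nothing to prove.
\smallskip

\noindent\textbf{Equality for large $t$.} At each $x\in I_j$ we have $\ell_\tau''(x)\to(\ln f_j)''(x)$ as $\tau\to0$. Indeed, $\mu$ is the sum of a compactly supported $C^2$ density equal to $f_j$ near $x$ and of a finite measure vanishing near $x$, whose contribution is exponentially small. In each $I_j$, choose a zigzag of $(\ln f_j)''$ with the largest possible number of high points. In each gap, insert the low, high and low points of Lemma~\ref{lem:gap}. Whenever two low points are consecutive, delete one of them, and delete any low point at either end of the sequence. For small $\tau$, what remains is a zigzag of $\ell_\tau''$ with $m$ high points.
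\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
We prove the two inequalities and then their sharpness.
\smallskip

\noindent\textbf{Zeros of $K'''$.} The function $w(t,\theta)\coloneqq K_t'''(\theta)$ is smooth on $[0,+\infty)\times\R$ by dominated convergence. Since $\partial_te^{K_t}=-\frac12\partial_\theta^2e^{K_t}$, the computation leading to \eqref{eq:pde} gives
\[
-\partial_tw=\tfrac12w''+K_t'\,w'+3K_t''\,w.
\]
By induction on $j$, it follows that $\partial_t^j\partial_\theta^iw$ equals $(-\frac12)^j\partial_\theta^{i+2j}w$ plus a combination, with smooth coefficients, of the $\partial_\theta^lw$ with $l<i+2j$.

As $X$ is not Gaussian, the analytic function $K'''=w(0,\cdot)$ is not identically zero. Let $\theta_0$ be a zero of order $n$, and put $c\coloneqq\partial_\theta^nw(0,\theta_0)\neq0$. Taylor's formula gives, for fixed $y$ and $\varepsilon\to0$,
\[
w(\varepsilon^2,\theta_0+\varepsilon y)=c\,\varepsilon^n\sum_{i+2j=n}\frac{(-1/2)^jy^i}{i!\,j!}+O(\varepsilon^{n+1})=\frac{c\,\varepsilon^n}{n!}H_n(y)+O(\varepsilon^{n+1}),
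\]
where $H_n$ is the monic Hermite polynomial for the weight $\phi_1$. This polynomial has $n$ simple real roots, so $w(\varepsilon^2,\cdot)$ changes sign at least $n$ times near $\theta_0$ for small $\varepsilon$. This applies simultaneously to any finite set of zeros of $K'''$. By Theorem~\ref{thm:heat} and (P2), $w(\varepsilon^2,\cdot)$ changes sign at most $2m-1$ times. Hence $\Zr(K''')\leq2m-1$.
\smallskip

\noindent\textbf{Zeros of $q'$.} From \eqref{eq:q} we get $(\theta^3q')''=2\theta K'''$. Rolle's theorem with multiplicities yields
\[
\Zr(q')+3=\Zr(\theta^3q')\leq\Zr(\theta K''')+2=\Zr(K''')+3.
\]

\noindent\textbf{Sharpness.} Put $N=m+1$ and $n=2m-1=2N-3$. The Gauss--Hermite quadrature with $N$ nodes is a probability law with the same first $2N-1$ moments as $\mathcal N(0,1)$. It integrates $H_N^2$ to $0$ instead of $N!$. Its cumulants are therefore $\kappa_3=\dots=\kappa_{2N-1}=0$ and $\kappa_{2N}=-N!$. In the expansion
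\[
q'(\theta)=\sum_{j\geq3}\frac{2(j-2)}{j!}\kappa_j\theta^{j-3},
\]
its first nonzero term is $c\,\theta^n$ for some $c<0$.

The map from $N$ nodes and $N$ positive weights to the moments of orders $0,\dots,2N-1$ is a local diffeomorphism, since its Jacobian is a confluent Vandermonde determinant times the product of the weights. For small $\varepsilon$, we can thus perturb the quadrature so that the coefficients of $1,\theta,\dots,\theta^{n-1}$ in $q'$ are those of $c\prod_{i=1}^n(\theta-i\varepsilon)$. The nodes and weights converge as $\varepsilon\to0$, so Taylor's formula gives
\[
\varepsilon^{-n}q'(\varepsilon y)\longrightarrow c\prod_{i=1}^n(y-i).
\]
For small $\varepsilon>0$, the function $q'$ then has $n$ distinct positive zeros.
\end{proof}

\begin{corollary}\label{cor:rule}
\begin{enumerate}
\item[(i)] Let $S$ be a union of $k$ disjoint compact intervals of positive length. The variance of $\mathcal N(\xi,\sigma^2)$ truncated to $S$ has at most $2k-1$ local maxima as a function of $\xi$. Their number is nonincreasing in $\sigma$, and equals $2k-1$ for small $\sigma$. For a Gaussian or exponential density restricted to $S$, the tangency system has at most $4k-3$ solutions.
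\item[(ii)] For $N\geq2$, distinct reals $x_i$ and positive $p_i$, the third derivative of $\ln\sum_{i=1}^Np_ie^{\theta x_i}$ has at most $2N-3$ real zeros, counted with multiplicity.
\item[(iii)] A bounded, symmetric, piecewise smooth variable of index at most $2$ is strictly sub-Gaussian if and only if $\kappa_4\leq0$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:rule}]
For bounded $X$, the function $K_t''$ is positive and analytic and tends to $0$ at $\pm\infty$, so $\pk(K_t'')$ is its number of local maxima. If $X$ is uniform on $S$, then $X_{t,\theta}$ is $\mathcal N(\theta/t,1/t)$ truncated to $S$. Parts (i) and (ii) now follow from the two theorems.

In (iii), necessity follows from $q''(0)=\kappa_4/6$. Conversely, $K'''$ is odd and has at most three zeros. If $\kappa_4=0$, all three are at the origin. If $\kappa_4<0$, a positive zero would be unique and simple, and $K''$ would increase beyond it, which is impossible. In both cases $K''$ is monotone, hence decreasing, on $(0,+\infty)$. By \eqref{eq:q} and symmetry, $q\leq q(0)$.
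\end{proof}

For $k=1$, Theorem~\ref{thm:rule} shows that $K'''$ has a single, simple zero, which is the Gaussian lemma of \citet{BMA24}. In (ii), the numerator of the third derivative is in general a sum of order $N^3$ exponentials, so counting terms only gives a cubic bound. Part (iii) covers symmetric truncations of the logistic and Student laws, for which $(\ln f)''$ has two peaks. It also recovers the threshold for three symmetric atoms found by \citet{AMA25}.

\section{Random variables of index one}\label{sec:one}

This section studies the class to which Gaussian and exponential variables truncated to one interval belong. In view of Theorem~\ref{thm:heat}, we extend the index to all random variables by
\[
m(X)\coloneqq\sup_{t>0}\pk(K_t'').
\]
The proof of \eqref{eq:rule} used piecewise smoothness only to bound this supremum, so \eqref{eq:rule} remains valid with the extended definition.

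\begin{theorem}\label{thm:one}
Let $X$ have index one, with $K$ finite on $\R$. Then $X$ is strictly sub-Gaussian if and only if $\kappa_3=0$. If $X$ is bounded and $\kappa_3\neq0$, the tangency system has exactly one solution $(\theta_c,s_c^2)$. In that case $\|X\|_{\vp}^2=s_c^2$, and $\theta_c$ has the sign of $\kappa_3$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We may assume that $X$ is not Gaussian. Strict sub-Gaussianity forces $q'(0)=0$, that is, $\kappa_3=0$. Conversely, if $\kappa_3=0$, then by \eqref{eq:rule} the origin is the only zero of $K'''$, and it is simple. Letting $t\to0$ in (P1) gives $\pk(K'')=1$, so by (P2) the sign of $K'''$ changes from $+$ to $-$. Hence $K''\leq K''(0)$, and $q\leq\Var[X]$ by \eqref{eq:q}.

If $X$ is bounded, $q$ is positive and tends to $0$ at $\pm\infty$. It attains its maximum at some $\theta_c$, which is its only critical point by \eqref{eq:rule}. So $q$ increases before $\theta_c$ and decreases afterwards, and $\theta_c$ has the sign of $q'(0)$.
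\end{proof}

The formulas of \citet{BMA24} follow from the reflection that they use in the Gaussian case. If $e^{\theta_0x}\mu(dx)$ is symmetric about a point $c$ and $\theta_0\neq0$, then $K(\theta)-c\theta$ is symmetric about $\theta_0$. Thus $\theta_c=2\theta_0$ and $s_c^2=(c-\E[X])/\theta_0$ solve \eqref{eq:system}. On an interval with midpoint $c$, one takes $\theta_0=c$ for the standard Gaussian and $\theta_0=1$ for the standard exponential.

The criterion of Theorem~\ref{thm:one} characterizes the laws of index one, and these can be listed.

\begin{theorem}\label{thm:class}
For any non-constant random variable $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every $X_{t,\theta}$, $t>0$, whose third cumulant vanishes is strictly sub-Gaussian.
\item[(ii)] $X$ has index one.
\item[(iii)] The law of $X$ or of $-X$ is of one of the following types, where $-\infty\leq a<b\leq+\infty$.
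\begin{enumerate}
\item[(A)] Two atoms.
\item[(B)] A density $e^g$ on $(a,b)$, with $g$ continuous, such that for some $c\in[a,b]$ the derivative $g'$ exists and is convex on $(a,c)$, and exists and is concave on $(c,b)$. If $a<c<b$, we also require $g'(c-)\leq g'(c+)$.
\item[(C)] An atom at $a>-\infty$ plus a density $e^g$ on $(a,b)$, with $g'$ concave.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
If $X$ has index one, so does $X_{t,\theta}$, because Gaussian weights multiply. Its moment generating function is finite on $\R$, so Theorem~\ref{thm:one} gives (i).

If (ii) fails, some $K_t''$ has at least two peaks, and therefore a local minimum at some $\theta$. This minimum is strict by analyticity. The third cumulant of $X_{t,\theta}$ vanishes, while by \eqref{eq:q} its function $q$ exceeds $q(0)$ near the origin. So (i) fails.

The equivalence of (ii) and (iii) is proved in Appendix~\ref{app:one}.
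\end{proof}

The even laws in this list are those found by \citet{EN78}. Type (C) has no even member. It includes Gaussian and exponential variables censored on one side, that is, replaced by $\max(X,a)$ or $\min(X,b)$.

\begin{corollary}\label{cor:families}
The laws in Table~\ref{tab} and all their truncations to intervals have index one. In particular, such a truncation to a bounded interval is strictly sub-Gaussian if its skewness is zero, and otherwise its optimal variance proxy is given by the unique solution of \eqref{eq:system}.
\end{corollary}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Law & $f(x)\propto$ & $x^3(\ln f)'''(x)$\\
\hline
Gamma, chi & $x^{\alpha-1}e^{-x}$, \ $x^{\alpha-1}e^{-x^2/2}$ & $2(\alpha-1)$\\
Weibull & $x^{\alpha-1}e^{-x^\alpha}$ & $(\alpha-1)\big(2-\alpha(\alpha-2)x^\alpha\big)$\\
Log-normal & $x^{-1}e^{-(\ln x)^2/(2\sigma^2)}$ & $-2+(3-2\ln x)/\sigma^2$\\
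Inverse Gaussian & $x^{-3/2}e^{-\alpha x-\beta/x}$ & $-3+6\beta/x$\\
Beta, $\max(\alpha,\beta)\geq1$ & $x^{\alpha-1}(1-x)^{\beta-1}$ & $2(\alpha-1)-2(\beta-1)x^3/(1-x)^3$\\
Kumaraswamy, $\alpha,\beta\geq1$ & $x^{\alpha-1}(1-x^\alpha)^{\beta-1}$ & $2(\alpha-1)-\alpha(\beta-1)\sum_{n\geq1}(n\alpha-1)(n\alpha-2)x^{n\alpha}$\\
\hline
\end{tabular}
\caption{\textbf{Laws of index one.} All parameters are positive. The last two laws live on $(0,1)$ and the others on $(0,+\infty)$.}
\label{tab}
\end{table}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
By (P2), it suffices that the last column never passes from a negative value to a positive one. In the first five rows it has constant sign or is nonincreasing. In the last row it becomes nonincreasing after division by $x^\alpha$.
\end{proof}

For example, the untruncated Weibull law with zero skewness, whose shape is $\alpha\approx3.60$, is strictly sub-Gaussian. The Kumaraswamy law with $\beta=2$ has moments $\E[X^n]=2\alpha^2/((\alpha+n)(2\alpha+n))$, which give $\kappa_3=1/135$ at $\alpha=1$ and $\kappa_3=-32/23625$ at $\alpha=2$. It is thus strictly sub-Gaussian for some $\alpha\in(1,2)$. That law is not symmetric, since its density vanishes to different orders at $0$ and $1$.

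Proposition~1.1 of \citet{AMN20} states that strictly sub-Gaussian Kumaraswamy laws are symmetric. In Section~4.4 of the arXiv version, this case is checked numerically along the curve $1/\alpha=\beta-(\beta-1)2^{1/\beta}$. For $\beta>1$, however, this is the condition for the mode to equal the median, which differs slightly from $\kappa_3=0$.

We finally describe which truncations are strictly sub-Gaussian. The contrast between the exponential and Gaussian cases turns out to be general.

\begin{proposition}\label{prop:nested}
Let $f$ be a positive continuous density of index one on an open interval $J$. Call $[a,b]\subset J$, $a<b$, \emph{strict} if the truncation of $f$ to $[a,b]$ is strictly sub-Gaussian.
\begin{enumerate}
\item[(i)] If $f$ is strictly monotone, no interval is strict.
\item[(ii)] Suppose that $f$ increases strictly up to $x_*\in J$ and then decreases strictly. Of any two distinct strict intervals, one lies in the interior of the other. There is exactly one strict interval of each length $L>0$ such that $[x_*-L,x_*+L]\subset J$.
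\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
Type (B) is stable under truncation, so $[a,b]$ is strict exactly when the third cumulant $\kappa(a,b)$ of the truncated density $p$ vanishes. We use a crossing argument in the manner of \citet{KN63}. Translate $p$ to have mean $0$, let $\sigma^2$ be its variance, and put $h=\sqrt3\,\sigma$. The function $D\coloneqq p-(2h)^{-1}\mathbf 1_{[-h,h]}$ is nonzero, is orthogonal to $1,x,x^2$, and is nonnegative outside $[-h,h]$. The set $\{D>0\}\cap[-h,h]$ is an interval. Let $x_1\leq x_2$ be its endpoints, with $x_1=x_2=h$ if it is empty.

If $b\leq h$, then $D(x)(x+h)(x-x_1)(x-x_2)\leq0$ everywhere, and integration gives $\kappa(a,b)<0$. Symmetrically, $a\geq-h$ gives $\kappa(a,b)>0$. If $p$ is increasing on $[a,b]$, then $b\leq h$. Indeed, otherwise $x_2=h$ and $D(x)(x+h)(x-x_1)\geq0$, contradicting orthogonality. Thus $\kappa<0$ for increasing $p$ and $\kappa>0$ for decreasing $p$. This proves (i). It also proves existence in (ii), by sliding the interval from $[x_*-L,x_*]$ to $[x_*,x_*+L]$.

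At a zero of $\kappa$ we have $a<-h$ and $b>h$, so that
\[
\partial_a\kappa=-p(a)\,a\,(a^2-3\sigma^2)>0,\qquad\partial_b\kappa=p(b)\,b\,(b^2-3\sigma^2)>0.
\]
Along a segment of the $(a,b)$ plane on which both coordinates are nondecreasing, $\kappa$ therefore has a positive derivative at each of its zeros, and vanishes at most once. Hence two distinct strict intervals cannot satisfy $a\leq a'$ and $b\leq b'$. This gives nesting and uniqueness.
\end{proof}

\section{Future research directions}\label{sec:future}

We have bounded the number of solutions of the tangency system in terms of the shape of the density, and identified the laws for which zero skewness implies strict sub-Gaussianity under all Gaussian weights. The problem of describing all strictly sub-Gaussian laws, raised by \citet{BCG23}, is not settled here.

Two further questions arise. For a Gaussian truncated to $k\geq2$ intervals, the bound $2k-1$ on the peaks of the variance is attained, but we do not know whether the tangency system can have $4k-3$ solutions within this particular family. It would also be useful to have a rule of signs for sub-gamma or sub-Poisson proxies. This would require a replacement for the heat flow under which an equation like \eqref{eq:pde} still holds.

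\appendix

\section{Proofs for random variables truncated to several intervals}\label{app:rule}

\begin{lemma}\label{lem:decay}
In the setting of Lemma~\ref{lem:sturm}, we have $\ell''(\tau,x)\to-M/(1+M\tau)$ and $\ell'''(\tau,x)\to0$ as $|x|\to\infty$, uniformly in $\tau\in[0,T]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
By symmetry it suffices to treat $x\to+\infty$, and the case $\tau=0$ is clear. Write $e^g=F+r$, where $F(x)=\exp(-Mx^2/2+Bx+C)$ and $r$ vanishes on some $[R,+\infty)$. All derivatives of $r$ are bounded. For $x\geq R$ and $0<\tau\leq T$,
\[
F*\phi_\tau(x)=\exp\Big(-\frac{Mx^2}{2(1+M\tau)}+B_\tau x+C_\tau\Big),\qquad
\big|(r*\phi_\tau)^{(i)}(x)\big|\leq\|r^{(i)}\|_\infty\,e^{-(x-R)^2/(2\tau)},
\]
with $B_\tau$ and $C_\tau$ bounded. Moreover,
\[
\frac1\tau-\frac M{1+M\tau}\geq\delta\coloneqq\frac1{T(1+MT)}.
\]
Hence $\rho\coloneqq(r*\phi_\tau)/(F*\phi_\tau)$ and its first three derivatives are bounded in absolute value by $\exp(-\delta(x-R)^2/2+O(x))$, uniformly in $\tau$. We conclude from $\ell=\ln(F*\phi_\tau)+\ln(1+\rho)$.
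\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
At a jump, a piecewise continuous second derivative may be given either of its one-sided limits.
\smallskip

\noindent\textbf{Removing smoothness.} We first show that Lemma~\ref{lem:sturm} remains true when $g$ is only $C^1$ and piecewise $C^2$. Put $v=g''$. Let $\chi$ be smooth and nondecreasing on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. On each cell $[i/n,(i+1)/n]$, set
\[
v_n(x)\coloneqq v\Big(\frac in\Big)+\Big(v\Big(\frac{i+1}n\Big)-v\Big(\frac in\Big)\Big)\chi(nx-i).
\]
Then $v_n$ is smooth, monotone on each cell, and equal to $-M$ outside a fixed compact set. Also $\|v_n-v\|_{L^1}\to0$.

Given a zigzag of $v_n$, move each high point to an end of its cell where $v_n$ is largest, and each low point to an end where it is smallest. The order and the strict inequalities are preserved, so we obtain a zigzag of $v$. Thus $\pk(v_n)\leq\pk(v)$. Let $\tilde g_n''=v_n$, with the same value and slope as $g$ at $0$. Since $|\tilde g_n(x)-g(x)|\leq\|v_n-v\|_{L^1}|x|$, dominated convergence gives $e^{\tilde g_n}\to e^g$ in $L^1$. Therefore $e^{g(x)}dx\in\mathcal C_m$.
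\smallskip

\noindent\textbf{Filling the gaps.} Let $[a_j,b_j]$ be the supports of the pieces of $\nu$, from left to right, and take $M$ large. For a piece with a density, extend $g_j$ to a $C^1$ function on $\R$ with $g_j''=-M$ outside $[a_j,b_j]$. For an atom of mass $p_j$, set $e^{g_j(x)}=p_j\phi_{1/M}(x-a_j)$. On the gap $(b_j,a_{j+1})$, the difference $g_{j+1}-g_j$ is affine, and
\[
g_{j+1}(x)-g_j(x)=M(a_{j+1}-b_j)\Big(x-\frac{b_j+a_{j+1}}2\Big)+O(\ln M).
\]
It therefore has a positive slope $d_j$, and a zero $c_j$ that tends to the midpoint of the gap. Define $g=g_j$ between $c_{j-1}$ and $c_j$, with $c_0=-\infty$ and $c_k=+\infty$. Then $e^{g(x)}dx\to\nu$ weakly as $M\to\infty$, so it suffices to show that $e^{g(x)}dx\in\mathcal C_m$ for large $M$.

The function $g$ is continuous, and $g'$ jumps upwards by $d_j$ at $c_j$. Replace the corresponding term $d_j(x-c_j)_+$ of $g$ by the average of $d_j(x-c)_+$ over $|c-c_j|\leq\varepsilon$. This changes $g$ uniformly by $O(\varepsilon)$, and makes it $C^1$ and piecewise $C^2$. The new second derivative $v$ equals $g_j''$ on each non-degenerate $[a_j,b_j]$, and is constant on each of the $k-1$ intervals $[c_j-\varepsilon,c_j+\varepsilon]$. Outside these blocks it equals its minimum $-M$.

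In a zigzag of $v$ with more than one point, all high points lie in the blocks. Those in a given block, with the low points between them, form a zigzag of that block. Hence $\pk(v)\leq m$. We apply the first part of the proof and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Suppose that $x$ has a unique nearest point $\pi(x)$ in the support of $\mu$. By Laplace's method, the mean of the law proportional to $e^{-(y-x)^2/(2\tau)}\mu(dy)$ tends to $\pi(x)$ as $\tau\to0$. So \eqref{eq:link} gives $\tau\ell_\tau'(x)\to\pi(x)-x$. Take the four points that cut $G$ into five parts of equal length $\eta$. The limits at these points are $-\eta$, $-2\eta$, $2\eta$ and $\eta$, in this order. The mean value theorem on the three intervals between them gives $x_\tau$, $y_\tau$ and $z_\tau$.
\end{proof}

\section{Proofs for random variables of index one}\label{app:one}

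We prove the equivalence of (ii) and (iii) in Theorem~\ref{thm:class}. Recall that (ii) means $\mu\in\mathcal C_1$, and that this class is closed under reflection and under nonzero weak limits.

\subsection{The listed laws have index one}

\noindent\textbf{Type (A).} This is a case of Theorem~\ref{thm:heat}.
\smallskip

\noindent\textbf{Type (B).} If $a<c<b$, convexity gives $g'(c-)>-\infty$ and concavity gives $g'(c+)<+\infty$, so both limits are finite. It suffices to treat the restriction of $e^g$ to a compact subinterval of $(a,b)$. On it, $g$ is the uniform limit of
\[
g_\varepsilon(x)\coloneqq\frac1{2\varepsilon}\int_{x-\varepsilon}^{x+\varepsilon}g(y)\,dy,\qquad\text{with}\qquad g_\varepsilon''(x)=\frac{g'(x+\varepsilon)-g'(x-\varepsilon)}{2\varepsilon}.
\]
The function $g_\varepsilon''$ is nondecreasing for $x<c-\varepsilon$, concave for $|x-c|<\varepsilon$, and nonincreasing for $x>c+\varepsilon$. It can only jump upwards at $c-\varepsilon$ and downwards at $c+\varepsilon$. So it has one peak, and Lemma~\ref{lem:glue} applies with $k=1$.
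\smallskip

\noindent\textbf{Type (C).} Let $p$ be the mass of the atom. On $[a',b']\subset(a,b)$, replace $g(x)$ by $g(x)+\lambda(a'+\varepsilon-x)_+^3$, where $\lambda>0$ is chosen to increase the total mass by $p$. The derivative remains concave, so the new measure is a multiple of a law of type (B). Letting $\varepsilon\to0$, and then $a'\to a$ and $b'\to b$, we obtain $\mu$ as a weak limit.

\subsection{There are no other laws of index one}

Let $\mu\in\mathcal C_1$. Every $\ell_\tau''$ is unimodal, and $e^{\ell_\tau(x)}dx\to\mu$ weakly as $\tau\to0$. We begin with three observations.
\begin{itemize}
\item[(O1)] For every $x$, we have $\ell_\tau''\leq\ell_\tau''(x)$ on one of the two half-lines ending at $x$.
\item[(O2)] Every bounded open interval $I$ meeting the support of $\mu$ contains, for all small $\tau$, a point at which $|\ell_\tau|$ is at most a constant independent of $\tau$.
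\item[(O3)] If $\ell_\tau''\to-\infty$ uniformly on an open interval along a sequence $\tau\to0$, then this interval contains at most one point of the support.
\end{itemize}
The first restates unimodality. The second holds because $\int_Ie^{\ell_\tau}$ eventually lies between $\mu(I)/2$ and $1$. For the third, suppose that the interval contains two points of the support. By (O2), there are points $y_1<y_2$, in fixed small neighborhoods of them, at which $\ell_\tau\geq-C$. If $\ell_\tau''\leq-M$ on the interval, then
\[
\ell_\tau(x)\geq-C+\frac M2(x-y_1)(y_2-x)\qquad\text{for }y_1\leq x\leq y_2.
\]
For large $M$, this contradicts $\int e^{\ell_\tau}=1$.
\smallskip

\noindent\textbf{Case where the support has a gap.} By Lemma~\ref{lem:gap} and (O1), $\ell_\tau''\to-\infty$ uniformly to the left of $x_\tau$ and to the right of $z_\tau$. These points stay in a compact subset of the gap. By (O3), the support has a single point on each side of the gap, so $\mu$ is of type (A).
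\smallskip

\noindent\textbf{Case where the support is an interval.} Let $(a,b)$ be its interior. On each $[x_1,x_2]\subset(a,b)$, the functions $\ell_\tau''$ are uniformly bounded below as $\tau\to0$. Otherwise, by (O1), a subsequence would tend to $-\infty$ uniformly on $(-\infty,x_1)$ or on $(x_2,+\infty)$, contradicting (O3).

Thus, on each compact subinterval, $\ell_\tau(x)+Cx^2$ is convex for some constant $C$ and all small $\tau$. By (O2), these convex functions are bounded at some point of every subinterval. It follows that $\ell_\tau$ and $\ell_\tau'$ are locally uniformly bounded on $(a,b)$. Along a subsequence, $\ell_\tau$ converges locally uniformly to a function $g$, and $\mu$ has density $e^g$ on $(a,b)$. Locally, $g$ differs from a convex function by a quadratic, so its left derivative never exceeds its right derivative.

Choose $c_\tau\in[-\infty,+\infty]$ such that $\ell_\tau''$ is nondecreasing before $c_\tau$ and nonincreasing afterwards. Along a further subsequence, $c_\tau$ converges. Let $c$ be the projection of its limit onto $[a,b]$. On each compact subinterval of $(a,c)$, the functions $\ell_\tau'$ are eventually convex and are uniformly bounded. A subsequence therefore converges locally uniformly to a convex function, which must be $g'$. In the same way, $g'$ exists and is concave on $(c,b)$. If $\mu$ has no atom at $a$ or $b$, it is of type (B).

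Suppose finally that $\mu(\{a\})>0$. We claim that $c=a$. If not, choose $a<x_1<x_2<c$. Along our subsequence, $\ell_\tau''$ is eventually nondecreasing on $(-\infty,x_2]$, so
\[
\ell_\tau''(x)\leq\frac{\ell_\tau'(x_2)-\ell_\tau'(x_1)}{x_2-x_1}\leq C\qquad\text{for all }x\leq x_1.
\]
Taylor's formula at $x_1$ then bounds $\ell_\tau(a)$ from above. This contradicts $e^{\ell_\tau(a)}\geq\mu(\{a\})/\sqrt{2\pi\tau}$, and proves the claim. Similarly, an atom at $b$ forces $c=b$. So only one endpoint can carry an atom, and in that case $\mu$ or its reflection is of type (C). This completes the proof of Theorem~\ref{thm:class}. \qed

\begin{thebibliography}{99}

\bibitem[Angenent(1988)]{Angenent88}
Angenent, S. (1988). The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.}, 390:79--96.

\bibitem[Angenent(1999)]{Angenent99}
Angenent, S. (1999). Inflection points, extatic points and curve shortening. In \emph{Hamiltonian Systems with Three or More Degrees of Freedom}. Kluwer.

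\bibitem[Arbel et~al.(2020)]{AMN20}
Arbel, J., Marchal, O., and Nguyen, H.~D. (2020). On strict sub-Gaussianity, optimal proxy variance and symmetry for bounded random variables. \emph{ESAIM Probab. Stat.}, 24:39--55. arXiv:1901.09188.

\bibitem[Atouani et~al.(2025)]{AMA25}
Atouani, S., Marchal, O., and Arbel, J. (2025). Optimal sub-Gaussian variance proxy for 3-mass distributions. arXiv:2510.06132.

\bibitem[Barreto et~al.(2024)]{BMA24}
Barreto, M., Marchal, O., and Arbel, J. (2024). Optimal sub-Gaussian variance proxy for truncated Gaussian and exponential random variables. arXiv:2403.08628.

\bibitem[Berend and Kontorovich(2013)]{BK13}
Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. \emph{Electron. Commun. Probab.}, 18(3):1--7.

\bibitem[Bobkov et~al.(2023)]{BCG23}
Bobkov, S.~G., Chistyakov, G.~P., and G\"otze, F. (2023). Strictly subgaussian probability distributions. arXiv:2308.01749.

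\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Buldygin and Kozachenko(1980)]{BK80}
Buldygin, V.~V. and Kozachenko, Yu.~V. (1980). Sub-Gaussian random variables. \emph{Ukrainian Math. J.}, 32:483--489.

\bibitem[Eldan(2013)]{Eldan13}
Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569.

\bibitem[Ellis et~al.(1976)]{EMN76}
Ellis, R.~S., Monroe, J.~L., and Newman, C.~M. (1976). The GHS and other correlation inequalities for a class of even ferromagnets. \emph{Comm. Math. Phys.}, 46:167--182.

\bibitem[Ellis and Newman(1978)]{EN78}
Ellis, R.~S. and Newman, C.~M. (1978). Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability. \emph{Trans. Amer. Math. Soc.}, 237:83--99.

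\bibitem[Guionnet and Husson(2020)]{GH20}
Guionnet, A. and Husson, J. (2020). Large deviations for the largest eigenvalue of Rademacher matrices. \emph{Ann. Probab.}, 48:1436--1465.

\bibitem[Karlin(1968)]{Karlin68}
Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

\bibitem[Karlin and Novikoff(1963)]{KN63}
Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.}, 13:1251--1279.

\bibitem[Kearns and Saul(1998)]{KS98}
Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In \emph{Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence}, 311--319.

\bibitem[Marchal and Arbel(2017)]{MA17}
Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.}, 22(54):1--14.

\bibitem[Matano(1982)]{Matano82}
Matano, H. (1982). Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, 29:401--441.

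\bibitem[Silverman(1981)]{Silverman81}
Silverman, B.~W. (1981). Using kernel density estimates to investigate multimodality. \emph{J. Roy. Statist. Soc. Ser. B}, 43:97--99.

\bibitem[Sturm(1836)]{Sturm}
Sturm, C. (1836). M\'emoire sur une classe d'\'equations \`a diff\'erences partielles. \emph{J. Math. Pures Appl.}, 1:373--444.

\end{thebibliography}

\end{document}
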